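# Subgraph Frequencies of Exchangeable Hyperedge Models with Heavy-Tailed Hyperedge Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph data often contain a few very large hyperedges, each of which creates an enormous number of subgraphs. We ask how heavy the tail of the hyperedge size can be before inference for colored subgraph frequencies breaks down. For every colored subgraph and every size distribution, we determine the minimax rate of estimation and give a necessary and sufficient condition for the central limit theorem to hold in all models with such sizes. The number of moments required is an explicit function of the coloring. Two moments suffice for every connected rainbow subgraph with at least two edges, and rainbow cliques on four or more vertices tolerate an infinite mean size. Below the threshold we find the limit law in the least favorable model, and show that it is in general neither normal nor stable. We also determine how many tuples an incomplete U-statistic must sample.

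## 1 Introduction

Many relational datasets are samples of interactions, such as papers, films or purchases. Exchangeable hyperedge models (Crane and Dempsey, 2018; Janson, 2018) take these interactions as the sampled units. For such models, Bhattacharya, Chakraborty and Lunde (2025), henceforth BCL, introduced colored subgraph frequencies, in which every edge remembers the hyperedge that produced it. They proved a central limit theorem for a subgraph with $e$ edges, assuming that the hyperedge size has $2e$ finite moments. They also studied the effect of deleting vertices that lie in few hyperedges.

This article concerns the other extreme of the data: hyperedges that contain many vertices. Sizes of research teams have power-law tails (Milojević, 2014), and a single paper with a thousand authors creates more than $10^8$ triangles. How large can hyperedges be before subgraph inference fails, and does the answer depend on the coloring?

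Colored frequencies are U-statistics, so some general tools apply. The theorem of Hoeffding (1948) requires a square integrable kernel. Koroljuk and Borovskich (1994) give a weaker sufficient condition, namely a moment of order $2j/(2j-1)$ for the $j$-th projection for every $j$. Stable limits of U-statistics were studied by Heinrich and Wolf (1993) and by Dabrowski, Dehling, Mikosch and Sharipov (2002), whose point process approach we also use.

In the network literature, the closest work is that of Bloznelis, Karjalainen and Leskelä (2024), who obtain normal and stable limits for subgraph counts in unions of communities of random size. Their communities are placed uniformly at random, so the counts are dominated by copies inside one community. In an exchangeable hyperedge model, large hyperedges may overlap almost completely, and this overlap drives our results. Hirsch, Owada and Tong (2026) prove stable limits for subgraph functionals of hyperbolic random graphs. Our exponents come from optimizing over the vertices that take extreme values, an idea used for scale-free graphs by van der Hofstad, van Leeuwaarden and Stegehuis (2021).

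### 1.1 Our Contributions

We show that one function $\psi$, computed from the subgraph and the size distribution, answers the question. It determines the minimax risk up to constants, and the empirical frequency attains this risk (Theorem 3.1). The central limit theorem holds for all models with the given sizes if and only if $\psi$ is square integrable (Theorem 3.2). Under the same condition, the jackknife estimates the variance consistently.

We then compute the exact number of moments required (Theorem 3.4). It is

$$\gamma=\max_{W\ne\emptyset}\ \frac{|W|}{c(W)-1/2},$$

where $W$ ranges over sets of vertices of the subgraph and $c(W)$ counts the colors on edges meeting $W$. The condition of BCL grows with the subgraph, but for rainbow cycles and cliques the true requirement decreases. A rainbow triangle needs $6/5$ moments rather than $6$. A rainbow $K_4$ needs $8/11$ rather than $12$.

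Below the threshold, we obtain the limit law for every colored subgraph in the least favorable model (Theorem 3.5). It is a polynomial functional of a Poisson process. For rainbow triangles and for the Type 2 statistics used in the data analysis of BCL, it is not stable. Finally, the usual rule that $\omega(m)$ tuples suffice for an incomplete U-statistic can fail even when the central limit theorem holds, and we find the correct exponent (Proposition 3.6).

## 2 Problem Setup and Notation

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the subgraph and the size distribution, but not on $m$. We write $a\sim b$ if $a/b\to1$, and $(y)_n=y(y-1)\cdots(y-n+1)$.

### 2.1 Exchangeable Hyperedge Models

As in BCL, we observe i.i.d. finite sets $h_1,\dots,h_m\subset\mathbb N$ with law $P$. Let $X$ be a nonnegative integer-valued random variable with law $\mu$, and put $\bar F(x)=\mathbb P(X\ge x)$. We consider the class

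$$\mathcal P(\mu)=\{P:\ \mathbb P(|h|\ge x)\le\bar F(x)\text{ for all }x\}.$$

We assume that $\mu$ has unbounded support. This loses nothing, since bounded sizes are dominated by an unbounded law with all moments finite.

One member of the class has a special role. In the **nested model**, $h=\{1,\dots,X\}$, so any two hyperedges overlap as much as their sizes allow.

### 2.2 Colored Subgraph Frequencies

Fix an edge-colored graph $H$ with no isolated vertices, vertex set $V$, $v=|V|$, and colors $1,\dots,r$, all of which are used. It is *rainbow* if its edges have distinct colors. Let $\mathcal C(a)$ be the set of colors at the vertex $a$, and let $c(W)=|\bigcup_{a\in W}\mathcal C(a)|$. Define

$$K(h_1,\dots,h_r)=\#\{\phi:V\to\mathbb N\text{ injective}:\ \phi(a)\in h_l\text{ whenever }l\in\mathcal C(a)\},$$

and let $k$ be the average of $K$ over all orderings of its arguments. The frequency of $H$ and its mean are

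$$T=\binom mr^{-1}\sum_{i_1<\dots<i_r}k(h_{i_1},\dots,h_{i_r}),\qquad\theta=\theta(P)=\mathbb E\,k(h_1,\dots,h_r).$$

These are the quantities of BCL, up to a constant factor determined by the automorphisms of $H$. As there, a Type $j$ triangle or two-star is one with $j$ colors. We write $g(h)=\mathbb E\,k(h,h_2,\dots,h_r)$ for the first projection.

### 2.3 The Envelope

For $u\in(0,1]$, let $Q(u)=\#\{x\ge1:\bar F(x)\ge u\}$. Then $Q$ is nonincreasing, and $Q(U)$ has law $\mu$ when $U$ is uniform. Define

$$\bar K(u_1,\dots,u_r)=\prod_{a\in V}\ \min_{l\in\mathcal C(a)}Q(u_l).$$

Let $\bar k$ be its symmetrization, and set

$$\psi(u)=\int_{[0,1]^{r-1}}\bar k(u,u_2,\dots,u_r)\,du_2\cdots du_r.$$

The function $\psi$ is nonincreasing. For small $u$ it is comparable to the first projection in the nested model (Lemma A.2). The parameter $\theta$ is finite throughout $\mathcal P(\mu)$ if and only if $\int_0^1\psi<\infty$. We assume this from now on.

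The following exponents will appear. In each, $W$ ranges over nonempty subsets of $V$:

$$\lambda=\max_W\frac{|W|}{c(W)},\qquad\gamma=\max_W\frac{|W|}{c(W)-1/2},\qquad\kappa(\alpha)=\min_W\Big\{c(W)-\frac{|W|}{\alpha}\Big\}.$$

Note that $\lambda<\gamma\le2\lambda$. Also $\kappa$ is increasing, with $\kappa(\lambda)=0$ and $\kappa(\gamma)=1/2$.

## 3 Inference for Subgraph Counts

Sections 3.1 and 3.2 treat arbitrary size distributions. Sections 3.3 and 3.4 treat power-law tails. All proofs are in the Supplement.

### 3.1 The Optimal Rate

Define

$$\rho_m=\int_0^{1/m}\psi(u)\,du+\Big(\frac1m\int_{1/m}^1\psi(u)^2\,du\Big)^{1/2}.$$

The first term is the contribution of hyperedges too large to be seen in a sample of size $m$. The second is the sampling error of the others.

**Theorem 3.1 (Minimax Risk).** *For every $H$ and $\mu$, as $m\to\infty$,*

$$\sup_{P\in\mathcal P(\mu)}\mathbb E|T-\theta|\ \asymp\ \inf_{\hat\theta}\sup_{P\in\mathcal P(\mu)}\mathbb E|\hat\theta-\theta|\ \asymp\ \rho_m,$$

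*where the infimum is over all estimators based on $h_1,\dots,h_m$.*

Thus, in the worst case, trimming or downweighting large hyperedges can improve on $T$ by at most a constant factor. The parametric rate is attainable over $\mathcal P(\mu)$ exactly when $\int\psi^2<\infty$.

### 3.2 Asymptotic Normality

**Theorem 3.2 (Exact Criterion for the Central Limit Theorem).** *The following are equivalent.*

*(a) $\int_0^1\psi^2<\infty$.*

*(b) For every $P\in\mathcal P(\mu)$, the variance $\sigma^2=r^2\operatorname{Var}g(h)$ is finite and*

$$\sqrt m\,(T-\theta)=\frac r{\sqrt m}\sum_{i=1}^m\big(g(h_i)-\theta\big)+o_P(1)\ \Rightarrow\ N(0,\sigma^2).\tag{3.1}$$

*(c) In the nested model, $\sqrt m\,(T-t_m)$ is tight for some constants $t_m$.*

The main point is that the first projection of the envelope controls all higher projections. This follows from the monotonicity of $\bar K$ through an inequality of Hardy type (Lemma A.1). Necessity follows from Harris' inequality.

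No further assumption is needed for confidence intervals. Let $\hat g_i$ be the average of $k$ over the $r$-subsets of the sample that contain $h_i$, and let $\hat\sigma^2=\frac{r^2}m\sum_i(\hat g_i-T)^2$. Up to a factor tending to one, this is the jackknife variance estimator. For an uncolored graph $F$ with $e$ edges, let $S(F)$ be the total count of BCL, which sums over all assignments of one hyperedge to each edge of a copy of $F$.

**Proposition 3.3 (Variance Estimation and Total Counts).** *Suppose that $\int\psi^2<\infty$ and $P\in\mathcal P(\mu)$.*

*(a) $\hat\sigma^2\to\sigma^2$ in probability.*

*(b) If $H$ is the rainbow coloring of $F$, then $|\mathrm{Aut}(F)|\,S(F)/(m)_e=T+o_P(m^{-1/2})$.*

Part (b) holds even though the non-rainbow terms in $S(F)$ may have infinite mean. We now translate the criterion into moments.

**Theorem 3.4 (The Number of Moments Required).** *Let $t>0$. The conclusion (3.1), with $\theta$ and $\sigma^2$ finite, holds for every model with $\mathbb E|h|^t<\infty$ if and only if $t\ge\gamma$.*

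Table 1 lists some values. By Lemma A.3, $\lambda$ moments make $\theta$ finite and $2\lambda$ moments give the kernel a finite variance.

| Subgraph | $\lambda$ | $\gamma$ | $2\lambda$ | $2e$ (BCL) |
|---|---|---|---|---|
| Type 1 triangle | 3 | 6 | 6 | 6 |
| Type 2 triangle | 3/2 | 2 | 3 | 6 |
| Type 3 triangle | 1 | 6/5 | 2 | 6 |
| Type 2 two-star | 3/2 | 2 | 3 | 4 |
| Rainbow 4-cycle | 1 | 8/7 | 2 | 8 |
| Rainbow $K_4$ | 2/3 | 8/11 | 4/3 | 12 |

*Table 1: Moment exponents for some colored subgraphs.*

Since (3.1) is a linear expansion, joint normality follows for any finite collection of subgraphs. In particular, the Type 2 clustering coefficient is asymptotically normal under two moments, provided its denominator has positive mean.

**Remark 3.1.** Let $H$ be connected and rainbow, with $e\ge2$ edges. Then $c(W)\ge|W|$ for $W\ne V$, and $v\le e+1$. Hence $\gamma\le2$, however large $H$ is. For the rainbow clique $K_v$, we have $\gamma=2v/(v^2-v-1)$, which tends to zero.

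**Remark 3.2.** For a subgraph with one color, $\gamma=2v$. This exceeds $2e$ for forests. Proposition 3.1 of BCL therefore needs a stronger assumption for, say, a single edge or a unicolor two-star.

### 3.3 At and Below the Threshold

Suppose now that

$$\bar F(x)\sim b\,x^{-\alpha},\qquad b>0,\quad\alpha>\lambda,\tag{3.2}$$

and write $\kappa=\kappa(\alpha)$. Call $W$ *critical* if it attains the minimum defining $\kappa$. Let $\ell+1$ be the largest number of critical sets in a strictly increasing chain. For all but finitely many $\alpha$, we have $\ell=0$.

For an ordering $\pi=(a_1,\dots,a_v)$ of $V$, put

$$c_0=0,\qquad c_j=c(\{a_1,\dots,a_j\}),\qquad n_j=c_j-c_{j-1}.$$

Call $\pi$ *dominant* if $\ell+1$ of its initial segments are critical, and let $p=p(\pi)$ be the length of the shortest of these. Let $\mathcal N(s)$ count the points in $[s,\infty)$ of a Poisson process on $(0,\infty)$ with $\mathbb E\mathcal N(s)=s^{-\alpha}$. For dominant $\pi$, define

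$$Z_\pi=\int_{s_1>\dots>s_p>0}\Big\{\prod_{j=1}^p\big(\mathcal N(s_j)-c_{j-1}\big)_{n_j}-\prod_{j=1}^ps_j^{-\alpha n_j}\Big\}\,ds.$$

**Theorem 3.5 (Limit Laws Under Heavy Tails).** *Assume (3.2), and let the hyperedges follow the nested model.*

*(a) If $\alpha=\gamma$, then $\rho_m\asymp m^{-1/2}(\log m)^{\ell+1/2}$, and $(T-\theta)/\sigma_m\Rightarrow N(0,1)$ for some $\sigma_m\asymp\rho_m$.*

*(b) If $\lambda<\alpha<\gamma$, then $\rho_m\asymp m^{-\kappa}(\log m)^\ell$. The integrals $Z_\pi$ converge absolutely in $L^1$, and for constants $\omega_\pi>0$ given in (D.5),*

$$\frac{m^\kappa}{(\log m)^\ell}\,(T-\theta)\ \Rightarrow\ Z=\sum_{\pi\text{ dominant}}\omega_\pi Z_\pi.$$

*(c) In case (b), let $c^*$ be the largest value of $c_{p(\pi)}$ over dominant $\pi$. If $c^*=1$, then $Z$ is stable with index $1/(1-\kappa)$. If $c^*\ge2$, then $Z$ is not stable, and $\mathbb E|Z|^t=\infty$ for $t=c^*/(c^*-\kappa)$.*

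The first projection has tail index $1/(1-\kappa)$ in both cases of (c). When $c^*\ge2$, the limit has a strictly heavier tail, which comes from $c^*$ very large hyperedges occurring together. The linear approximation then gives the correct rate but the wrong law.

**Example 3.1.** For Type 3 triangles and $1<\alpha<6/5$, we have $\kappa=3-3/\alpha$, $\ell=0$ and $c^*=3$. The limit is a multiple of

$$\int_{s_1>s_2>0}s_2\Big\{\mathcal N(s_1)\big(\mathcal N(s_1)-1\big)\big(\mathcal N(s_2)-2\big)-s_1^{-2\alpha}s_2^{-\alpha}\Big\}\,ds.$$

For Type 2 triangles and two-stars and $3/2<\alpha<2$, we have $\kappa=2-3/\alpha$ and $c^*=2$. At $\alpha=2$, these two statistics have $\ell=1$, so they are asymptotically normal with error of order $m^{-1/2}(\log m)^{3/2}$.

### 3.4 Incomplete U-Statistics

To save computation, BCL replace $T$ by the average $T_N$ of $k$ over $N$ sampled $r$-subsets. We take these subsets to be independent and uniform. Following Chen and Kato (2019), BCL recommend $N=\omega(m)$, which suffices when the kernel has finite variance. Between $\gamma$ and $2\lambda$, more tuples are needed.

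**Proposition 3.6 (Number of Tuples Required).** *Assume (3.2) with $\gamma<\alpha<2\lambda$. Let $N=\lceil m^\nu\rceil$ with $\nu>0$, and put*

$$\nu^*=\frac{\alpha}{2(\alpha-\lambda)}>1.$$

*(a) If $\nu>\nu^*$, then $\sqrt m\,(T_N-T)\to0$ in probability for every $P\in\mathcal P(\mu)$.*

*(b) If $\nu<\nu^*$, then in the nested model $\sqrt m\,(T_N-t_m)$ is not tight for any constants $t_m$.*

For Type 2 two-stars, the choice $N=m^{1.1}$ is valid when $\alpha>2.75$ and can fail when $2<\alpha<2.75$. The simulations of BCL use this choice with light-tailed sizes, so they are unaffected.

## 4 Discussion

The sensitivity of a colored frequency to large hyperedges is governed by the vertex sets that meet few colors. Rainbow subgraphs, which BCL found to be the most robust to missing low-degree vertices, are also the most robust to large hyperedges.

Our sufficient conditions and upper bounds hold for all models. The limit laws of Theorem 3.5 are proved only for the nested model, and a model whose large hyperedges overlap less may behave better. We have not analyzed the subsampling variance estimator of BCL when the kernel has infinite variance. It also remains to construct confidence intervals that adapt to an unknown tail exponent below $\gamma$.

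---

# Supplement

Section A contains three lemmas on the envelope. Sections B to E prove the results of Sections 3.1 to 3.4.

## A Preliminary Lemmas

Let $P\in\mathcal P(\mu)$. Given $h_i$ with $|h_i|=n$, draw $U_i$ uniformly from $(\mathbb P(|h|>n),\mathbb P(|h|\ge n)]$. The pairs $(h_i,U_i)$ are i.i.d., each $U_i$ is uniform, and $|h_i|\le Q(U_i)$. The image of a vertex $a$ must lie in $\bigcap_{l\in\mathcal C(a)}h_l$, so

$$k(h_1,\dots,h_r)\le\bar k(U_1,\dots,U_r).$$

Let $\bar k_j$ be the integral of $\bar k$ over its last $r-j$ arguments, so that $\bar k_1=\psi$.

**Lemma A.1.** *For $1\le j\le r$ and $0<\tau<1$,*

$$\int_{[\tau,1]^j}\bar k_j^2\ \le\ j\int_\tau^1u^{1-j}\psi(u)^2\,du.$$

*Proof.* By symmetry, the left side is $j$ times the integral over the region where $u_1$ is the smallest coordinate. The function $\bar k_j$ is nonincreasing in each argument. On this region, its value is therefore at most its average over $(u_2,\dots,u_j)\in[0,u_1]^{j-1}$, which is at most $u_1^{1-j}\psi(u_1)$. Apply this bound to one factor of $\bar k_j^2$, and integrate the other factor over $u_2,\dots,u_j$. ∎

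We will use the following truncation. Let $k^\tau=k\cdot\mathbf 1\{\min_lU_l\ge\tau\}$, which is a bounded kernel of the pairs $(h_i,U_i)$. Define $T^\tau$, $\theta^\tau$ and $g^\tau$ from $k^\tau$. Then

$$\mathbb E|T-T^\tau|=\theta-\theta^\tau\le r\int_0^\tau\psi.\tag{A.1}$$

Write the Hoeffding decomposition as

$$T^\tau-\theta^\tau=\frac rm\sum_{i=1}^m\big(g^\tau(h_i,U_i)-\theta^\tau\big)+R^\tau.\tag{A.2}$$

The component of order $j$ has variance at most $Cm^{-j}\int_{[\tau,1]^j}\bar k_j^2$. For $\tau=\varepsilon/m$ with $0<\varepsilon\le1$, Lemma A.1 gives

$$m\,\mathbb E(R^\tau)^2\lesssim\sum_{j=2}^rm^{1-j}\int_{[\tau,1]^j}\bar k_j^2\le C_\varepsilon\int_\tau^1\frac{\psi(u)^2}{mu}\,du.\tag{A.3}$$

In the nested model we take $h_i=\{1,\dots,Q(U_i)\}$. Let $K^\circ$, $k^\circ$ and $\psi^\circ$ denote $K$, $k$ and $g$ in this model, as functions of the $U_i$. Put $q_0=\bar F(v)>0$.

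**Lemma A.2.** *We have $K^\circ\ge\bar K/v!$ on $(0,q_0]^r$. Moreover $\psi^\circ\le\psi$ everywhere, and $\psi^\circ\ge q_0^{r-1}\psi/v!$ on $(0,q_0]$.*

*Proof.* Let $y_1\le\dots\le y_v$ be the factors of $\bar K$ in increasing order. Choosing the images of the vertices in this order gives $K^\circ=\prod_j(y_j-j+1)_+$. On $(0,q_0]^r$ we have $y_j\ge v\ge j$, so $y_j-j+1\ge y_j/j$. This proves the first claim. By monotonicity, the integral of $\bar k(u,\cdot)$ over $(0,q_0]^{r-1}$ is at least $q_0^{r-1}\psi(u)$, which proves the lower bound on $\psi^\circ$. The upper bound follows from $K^\circ\le\bar K$. ∎

In particular, $\theta$ is infinite in the nested model when $\int\psi=\infty$, as claimed in Section 2.3.

**Lemma A.3.** *Let $(\mathcal C(a))_a$ be a finite family of nonempty sets of colors. Suppose that $\#\{a:\mathcal C(a)\subseteq A\}\le t|A|$ for every set $A$ of colors. Then, for all $x_l\ge1$,*

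$$\prod_a\min_{l\in\mathcal C(a)}x_l\le\prod_lx_l^t.$$

*In particular, $\bar K\le\prod_l(Q(u_l)\vee1)^\lambda$.*

*Proof.* Relabel the colors so that $x_1\ge\dots\ge x_r$, and put $x_{r+1}=1$. Let $v_j=\#\{a:\mathcal C(a)\subseteq\{1,\dots,j\}\}$, so that $v_j\le tj$. Then

$$\prod_a\min_{l\in\mathcal C(a)}x_l=\prod_j(x_j/x_{j+1})^{v_j}\le\prod_j(x_j/x_{j+1})^{tj}=\prod_jx_j^t.$$

For the last claim, the set $W=\{a:\mathcal C(a)\subseteq A\}$ has $c(W)\le|A|$, so $|W|\le\lambda|A|$. ∎

## B Proofs for Section 3.1

*Proof of Theorem 3.1.* For the upper bound, take $\tau=1/m$. By (A.2) and (A.3),

$$\operatorname{Var}T^\tau\lesssim m^{-1}\int_{1/m}^1\psi^2.$$

Together with (A.1), this gives $\mathbb E|T-\theta|\lesssim\rho_m$, uniformly over $\mathcal P(\mu)$.

For the lower bound, we use Le Cam's two-point method. Let $m\ge2/q_0$. Let $\eta:(0,1]\to[0,1/4]$ vanish outside $(0,q_0]$ and satisfy $\int\eta^2\le1/(16m)$. Under $P_\eta$, draw $U$ uniformly. Set $h=\{1,\dots,Q(U)\}$ with probability $1/2-\eta(U)$, and $h=\emptyset$ otherwise. Both $P_0$ and $P_\eta$ belong to $\mathcal P(\mu)$.

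The $\chi^2$-divergence of $P_\eta$ from $P_0$ is at most $4\int\eta^2\le1/(4m)$. The total variation distance between the two samples is therefore at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$. By Lemma A.2,

$$\theta(P_0)-\theta(P_\eta)=\int k^\circ(u)\Big\{2^{-r}-\prod_l\big(\tfrac12-\eta(u_l)\big)\Big\}\,du\ge2^{1-r}\int\eta\psi^\circ\gtrsim\int\eta\psi.$$

Hence the minimax risk is at least a constant multiple of $\int\eta\psi$.

The choice $\eta=\frac14\mathbf 1_{(0,1/m]}$ gives the first term of $\rho_m$. For the second term, let $B^2=\int_{1/m}^{q_0}\psi^2$. By monotonicity, $\int_{q_0}^1\psi^2\le\psi(q_0)^2\le2B^2/q_0$, so that term is of order $B/\sqrt m$. There are two cases.

- If $\psi(1/m)\le\sqrt m\,B$, then $\eta=\psi\mathbf 1_{(1/m,q_0]}/(4\sqrt m\,B)$ is admissible, and $\int\eta\psi=B/(4\sqrt m)$.
- Otherwise $B/\sqrt m<\psi(1/m)/m\le\int_0^{1/m}\psi$, so the first choice already suffices. ∎

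## C Proofs for Section 3.2

*Proof of Theorem 3.2.* Assume (a), and take $\tau=1/m$. By (A.1) and the Cauchy–Schwarz inequality,

$$\sqrt m\,\mathbb E|T-T^\tau|=\sqrt m\,(\theta-\theta^\tau)\le r\Big(\int_0^{1/m}\psi^2\Big)^{1/2}\to0.$$

The right side of (A.3) tends to zero by dominated convergence. Finally, $0\le g^\tau\le g\le\psi(U)$ and $g^\tau\to g$ almost surely, so $g^\tau\to g$ in $L^2$. Replacing $g^\tau-\theta^\tau$ by $g-\theta$ in (A.2) therefore changes the linear term by $o_P(m^{-1/2})$. This proves (b). Clearly (b) implies (c).

Now suppose that (a) fails. By Lemma A.2, $\int(\psi^\circ)^2=\infty$, while $\int\psi^\circ<\infty$. In the nested model, write $T=T_M+T_M'$, where $T_M$ counts only the maps $\phi$ with values in $\{1,\dots,M\}$. Both parts are nondecreasing functions of the independent sizes $|h_1|,\dots,|h_m|$.

The kernel of $T_M$ is bounded, so $\sqrt m\,(T_M-\mathbb ET_M)\Rightarrow N(0,\sigma_M^2)$. Its first projection increases to $\psi^\circ$ as $M\to\infty$, so $\sigma_M\to\infty$. Let $t'$ be a median of $T_M'$. Harris' inequality states that increasing events in independent variables are positively correlated. It gives

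$$\mathbb P\big(T\ge\mathbb ET_M+t'+\sigma_M/\sqrt m\big)\ge\tfrac12\,\mathbb P\big(T_M\ge\mathbb ET_M+\sigma_M/\sqrt m\big)\to\tfrac12\big(1-\Phi(1)\big).$$

The same bound holds for the event $T\le\mathbb ET_M+t'-\sigma_M/\sqrt m$. For all large $m$, the law of $\sqrt m\,T$ thus puts mass at least $0.07$ on each of two half-lines at distance $2\sigma_M$. Since $M$ is arbitrary, (c) fails. ∎

*Proof of Proposition 3.3.* Fix $\varepsilon\in(0,1)$ and let $\tau=\varepsilon/m$. With probability at least $1-\varepsilon$, all $U_i\ge\tau$, and then truncation changes none of the statistics. Since $\varepsilon$ is arbitrary, it suffices to treat the truncated versions.

(a) Given $(h_1,U_1)$, the truncated average $\hat g_1^\tau$ is a U-statistic of order $r-1$ with mean $g^\tau(h_1,U_1)$. Hence

$$\mathbb E\big(\hat g_1^\tau-g^\tau(h_1,U_1)\big)^2\lesssim\sum_{j=2}^rm^{1-j}\int_{[\tau,1]^j}\bar k_j^2.$$

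This tends to zero by (A.3) and dominated convergence. Since $g^\tau\to g$ in $L^2$, we obtain $m^{-1}\sum_i(\hat g_i-g(h_i))^2\to0$ in probability. The claim follows from the law of large numbers and $T\to\theta$.

(b) Here $r=e$, and

$$|\mathrm{Aut}(F)|\,S(F)=\sum_{i_1,\dots,i_e=1}^mk(h_{i_1},\dots,h_{i_e}).$$

The tuples of distinct indices contribute $(m)_eT$. There are $O(m^j)$ tuples with exactly $j<e$ distinct indices. For such a tuple, let $u_1,\dots,u_j$ be the corresponding uniform variables, and let $u$ be their minimum. Averaging the $e-j$ repeated arguments over $[0,u]$ shows that the envelope is at most $u^{j-e}\bar k_j(u_1,\dots,u_j)$. After truncation and division by $(m)_e$, the expected contribution of these tuples is therefore at most

$$C\int_\tau^1(mu)^{j-e}\psi(u)\,du\le C_\varepsilon\int_\tau^1\frac{\psi(u)}{mu}\,du.$$

For any fixed $\delta>0$, the integral over $[\delta,1]$ is $O(1/m)$. By the Cauchy–Schwarz inequality, the integral over $[\tau,\delta]$ is at most $(\varepsilon m)^{-1/2}(\int_0^\delta\psi^2)^{1/2}$. Letting $\delta\to0$ shows that the contribution is $o(m^{-1/2})$. ∎

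*Proof of Theorem 3.4.* Suppose that $\mathbb E|h|^\gamma<\infty$, and choose $\mu$ with $P\in\mathcal P(\mu)$ and $\mathbb EX^\gamma<\infty$. We have $\psi=r^{-1}\sum_l\psi_l$, where $\psi_l(u)=\mathbb E(\bar K\mid U_l=u)$.

Take two disjoint copies of $H$, and identify color $l$ of the first copy with color $l$ of the second. Then $\int\psi_l^2$ is the mean of the envelope of this doubled graph, which has $2r-1$ colors. We check the hypothesis of Lemma A.3 for it.

Let $B$ be a set of its colors, meeting the two copies in $A$ and $A'$. By the definition of $\gamma$, the number of vertices whose colors all lie in $B$ is at most

$$\gamma\big(|A|-\tfrac12\big)_++\gamma\big(|A'|-\tfrac12\big)_+.$$

If $l\in B$, this equals $\gamma(|A|+|A'|-1)=\gamma|B|$. If $l\notin B$, it is at most $\gamma(|A|+|A'|)=\gamma|B|$. Lemma A.3 now gives

$$\int\psi_l^2\le\big(\mathbb E(X\vee1)^\gamma\big)^{2r-1}<\infty,$$

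and Theorem 3.2 applies.

Conversely, let $t<\gamma$ and take $\bar F(x)=x^{-\gamma}$. Then $\mathbb EX^t<\infty$, and $\int\psi<\infty$ because $\gamma>\lambda$. Let $W$ attain the maximum defining $\gamma$. In $\bar K$, fix the argument of one color meeting $W$ at $u$, and restrict the arguments of the other colors meeting $W$ to $(0,u]$. All other factors are at least one, so

$$\psi(u)\gtrsim u^{c(W)-1}Q(u)^{|W|}\gtrsim u^{c(W)-1-|W|/\gamma}=u^{-1/2}.$$

Thus $\int\psi^2=\infty$, and (3.1) fails in the nested model by Theorem 3.2. ∎

## D Proofs for Section 3.3

Throughout this section, the hyperedges follow the nested model and (3.2) holds. Let $D(x)=\#\{i:|h_i|\ge x\}$.

An injective map $\phi$ is specified by an ordering $\pi$ and integers $x_1>\dots>x_v\ge1$, through $\phi(a_j)=x_j$. The $n_j$ colors that first appear at $a_j$ must be assigned hyperedges of size at least $x_j$. The number of such assignments with distinct indices is

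$$\prod_{j=1}^v\big(D(x_j)-c_{j-1}\big)_{n_j}.$$

Its mean is $(m)_r\,w_\pi(x)$, where $w_\pi(x)=\prod_j\bar F(x_j)^{n_j}$. Let $\xi_\pi(x)$ be this count divided by its mean. Then

$$T-\theta=\sum_\pi\ \sum_{x_1>\dots>x_v}w_\pi(x)\big(\xi_\pi(x)-1\big).\tag{D.1}$$

**Lemma D.1.** *Let $A_1,\dots,A_t$ be sets of hyperedges, each of probability at least $q$. Count the ordered $t$-tuples of distinct indices with $h_{i_l}\in A_l$ for all $l$, and let $\xi$ be this count divided by its mean. Then $\operatorname{Var}\xi\lesssim1/(mq)$ when $mq\ge1$, and in all cases*

$$\mathbb E|\xi-1|\lesssim\min\{1,(mq)^{-1/2}\}.$$

*Proof.* Disjoint tuples are independent. The proportion of pairs of tuples sharing $j$ indices is $O(m^{-j})$. Since $P(A_l\cap A_{l'})\le P(A_l)P(A_{l'})/q$, each such pair has joint probability at most $q^{-j}$ times the product of its marginal probabilities. Hence $\operatorname{Var}\xi\lesssim\sum_{j=1}^t(mq)^{-j}$. Also $\mathbb E|\xi-1|\le2$. ∎

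Next we compute the tails of the weights. Fix $\pi$ and put $d_j=\alpha c_j-j$. Define $G_{v+1}=1$ and, for $2\le j\le v$,

$$G_j(x)=\sum_{y=1}^{x-1}\bar F(y)^{n_j}G_{j+1}(y).$$

The total weight of the maps with ordering $\pi$ and $x_1=x$ is $M_\pi(x)=\bar F(x)^{n_1}G_2(x)$. Put $M=\sum_\pi M_\pi$.

**Lemma D.2.** *Let $\beta_j=\max_{i\ge j-1}(d_{j-1}-d_i)$, and let $\ell_j+1$ be the number of indices $i$ attaining this maximum. Then $G_j(x)\sim C_jx^{\beta_j}(\log x)^{\ell_j}$ with $C_j>0$. Consequently,*

$$M_\pi(x)\asymp x^{-1-\alpha\kappa}(\log x)^\ell\quad(x\to\infty)\tag{D.2}$$

*for dominant $\pi$, and $M_\pi(x)$ is of smaller order for all other $\pi$. If $\kappa<1$, then as $u\to0$,*

$$\psi(u)\asymp\sum_{x:\,\bar F(x)\ge u}\frac{M(x)}{\bar F(x)}\asymp u^{\kappa-1}\big(\log\tfrac1u\big)^\ell.\tag{D.3}$$

*Proof.* We use downward induction on $j$. The summand defining $G_j$ is asymptotic to a multiple of $y^{z-1}(\log y)^{\ell_{j+1}}$, where

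$$z=\beta_{j+1}+1-\alpha n_j=\max_{i\ge j}(d_{j-1}-d_i).$$

If $z>0$, the sum is asymptotic to a multiple of $x^z(\log x)^{\ell_{j+1}}$. If $z=0$, it is asymptotic to a multiple of $(\log x)^{\ell_{j+1}+1}$. If $z<0$, it converges to a positive constant. Each case agrees with the claim.

It follows that $M_\pi(x)\asymp x^{-1-\min_jd_j}(\log x)^{\ell_2}$, with the minimum over $1\le j\le v$. For these $j$ we have $d_j\ge\alpha\kappa$, with equality exactly when $\{a_1,\dots,a_j\}$ is critical. This gives (D.2).

For a map $\phi$, let $q_l$ be the probability that a hyperedge is large enough for color $l$. Its weight is $w=\prod_lq_l$, and $\min_lq_l=\bar F(x_1)$. Moreover,

$$\psi^\circ(u)=\frac1r\sum_\phi\sum_l\mathbf 1\{u\le q_l\}\prod_{l'\ne l}q_{l'}.\tag{D.4}$$

Therefore

$$\frac1r\sum_{x:\,\bar F(x)\ge u}\frac{M(x)}{\bar F(x)}\le\psi^\circ(u)\le\sum_x\frac{M(x)}{u\vee\bar F(x)}.$$

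By (D.2), both bounds are of order $u^{\kappa-1}(\log\frac1u)^\ell$ when $0<\kappa<1$. Lemma A.2 completes the proof. ∎

*Proof of Theorem 3.5.* The stated orders of $\rho_m$ follow from (D.3).

**Part (a).** Here $\kappa=1/2$. Take $\tau=1/m$ and $\sigma_m^2=r^2\operatorname{Var}(g^\tau)/m$.

The projection $g^\tau(u)$ is given, for $u\ge\tau$, by (D.4) with each $q_{l'}$ replaced by $(q_{l'}-\tau)_+$. For $u\ge2\tau$, keep only the maps with $\bar F(x_1)\ge u$. By (D.3), this gives $g^\tau(u)\gtrsim u^{-1/2}(\log\frac1u)^\ell$ for $2\tau\le u\le u_0$, where $u_0>0$ is a constant. Also $g^\tau\le\psi\mathbf 1_{[\tau,1]}$, and $\theta^\tau$ is bounded. Hence

$$\sigma_m^2\asymp m^{-1}(\log m)^{2\ell+1}.$$

By (A.1), (A.3) and (D.3), both $\mathbb E|T-T^\tau|$ and $(\mathbb E(R^\tau)^2)^{1/2}$ are $O(m^{-1/2}(\log m)^\ell)=o(\sigma_m)$. Each summand in the linear term of (A.2) is bounded by $C\psi(1/m)/m=o(\sigma_m)$. Lindeberg's theorem proves the claim.

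**Part (b).** Now $0<\kappa<1/2$. Put $L=(bm)^{1/\alpha}$ and $e_m=m^{-\kappa}(\log m)^\ell$. Then $m\bar F(x)\sim s^{-\alpha}$ when $x/L\to s>0$. Fix $0<\delta<\varepsilon<1$.

*Step 1: restricting the largest coordinate.* By Lemma D.1, the terms of (D.1) with a given $\pi$ and $x_1=x$ have total $L^1$ norm at most

$$C\,M_\pi(x)\min\{1,(m\bar F(x))^{-1/2}\}.$$

Sum this over $x$ using (D.2). The non-dominant orderings contribute $o(e_m)$. For a dominant ordering, the terms with $x_1\notin[\varepsilon L,L/\varepsilon]$ contribute at most

$$C\big(\varepsilon^{\alpha\kappa}+\varepsilon^{\alpha(1/2-\kappa)}+o(1)\big)e_m.$$

*Step 2: restricting the first $p$ coordinates.* Fix a dominant $\pi$. Since $p$ is the first index minimizing $d_j$, we have $\beta_j=d_{j-1}-d_p>0$ for $2\le j\le p$. We also have

$$G_{p+1}(x)\sim C_{p+1}(\log x)^\ell.$$

If $p\ge2$, choose $\zeta>0$ smaller than all of $\beta_2,\dots,\beta_p$, and use $\mathbf 1\{x_p<\delta L\}\le(\delta L/x_p)^\zeta$. Inserting the factor $x_p^{-\zeta}$ in the recursion for $G_j$ lowers $\beta_2,\dots,\beta_p$ by $\zeta$ and leaves the logarithmic powers unchanged. The terms with $x_1\in[\varepsilon L,L/\varepsilon]$ and $x_p<\delta L$ therefore have total weight at most $C_\varepsilon\delta^\zeta e_m$. Their $L^1$ norm is at most twice this weight. If $p=1$, there are no such terms.

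We may thus restrict to the window

$$\varepsilon L\le x_1\le L/\varepsilon,\qquad x_p\ge\delta L.$$

On this window, $\sum_{x_1>\dots>x_p}\prod_{j\le p}\bar F(x_j)^{n_j}=O(L^pm^{-c_p})=O(m^{-\kappa})$.

*Step 3: averaging the remaining coordinates.* Suppose that $p<v$. Let $\xi'_\pi(x)$ be the normalized count for the first $c_p$ colors alone, which depends only on $x_1,\dots,x_p$.

For each assignment of these $c_p$ colors, the normalized count for the other colors uses only the remaining $m-c_p$ hyperedges. It is therefore independent of the hyperedges in the assignment. Lemma D.1 gives

$$\mathbb E|\xi_\pi(x)-\xi'_\pi(x)|\lesssim\min\{1,(m\bar F(x_{p+1}))^{-1/2}\}.$$

Multiply by $\prod_{j>p}\bar F(x_j)^{n_j}$ and sum over $x_{p+1},\dots,x_v$, splitting at $x_{p+1}=\delta'L$ for a fixed small $\delta'$. The lower range gives at most $C(\delta')^{\alpha/2}(\log m)^\ell$. The upper range gives at most

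$$C\{G_{p+1}(\lceil L/\varepsilon\rceil)-G_{p+1}(\lfloor\delta'L\rfloor)\}=o((\log m)^\ell).$$

Since $\delta'$ is arbitrary, replacing $\xi_\pi$ by $\xi'_\pi$ on the window costs $o(e_m)$ in $L^1$.

*Step 4: the Poisson limit.* What remains of the contribution of $\pi$ is the sum over the window of

$$G_{p+1}(x_p)\Big\{\frac1{(m)_{c_p}}\prod_{j\le p}\big(D(x_j)-c_{j-1}\big)_{n_j}-\prod_{j\le p}\bar F(x_j)^{n_j}\Big\}.$$

Uniformly on the window, $G_{p+1}(x_p)\sim C_{p+1}\alpha^{-\ell}(\log m)^\ell$. Also $L^pm^{-c_p}=b^{p/\alpha}m^{-\kappa}$.

By (3.2), the points $|h_i|/L$ that lie in $[\delta,\infty)$ converge in law to the points of the Poisson process in that interval (see Resnick, 2007). By the Skorokhod representation, we may assume almost sure convergence. Then $D(\lceil sL\rceil)\to\mathcal N(s)$ boundedly, for almost every $s\ge\delta$.

After division by $e_m$, the sum above is a Riemann sum. Jointly over the dominant orderings, it converges to $\omega_\pi$ times the integral defining $Z_\pi$, restricted to $\varepsilon\le s_1\le1/\varepsilon$ and $s_p\ge\delta$. Here

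$$\omega_\pi=b^{p/\alpha}\alpha^{-\ell}C_{p+1}.\tag{D.5}$$

*Step 5: removing the window.* The first product in the integrand of $Z_\pi$ counts tuples of distinct Poisson points, and its mean is $w(s)=\prod_{j\le p}s_j^{-\alpha n_j}$. By Lemma D.1 and Fatou's lemma, the integrand has $L^1$ norm at most $Cw(s)\min\{1,s_1^{\alpha/2}\}$. For $s_1\le1$, the same bound holds for its $L^2$ norm.

Since $\beta_2,\dots,\beta_p>0$, the integral of $w(s)$ over $s_2,\dots,s_p$ is a finite multiple of $s_1^{-1-\alpha\kappa}$. Moreover,

$$\int_0^\infty s^{-1-\alpha\kappa}\min\{1,s^{\alpha/2}\}\,ds<\infty,$$

because $0<\kappa<1/2$. Thus $Z_\pi$ converges absolutely in $L^1$ and has mean zero. Letting $m\to\infty$, then $\delta\to0$, then $\varepsilon\to0$ proves (b).

**Part (c).** Suppose that $c^*=1$. Every dominant ordering then has $n_1=1$, $n_2=\dots=n_p=0$ and $p=\alpha(1-\kappa)$. Hence $Z$ is a multiple of

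$$\int_0^\infty s^{p-1}\big(\mathcal N(s)-s^{-\alpha}\big)\,ds.$$

This is a compensated sum of the $p$-th powers of the Poisson points, divided by $p$. It is stable with index $\alpha/p=1/(1-\kappa)$.

Suppose now that $c^*\ge2$. Split each integral at $s_1=1$, and write $Z=Z_0+Y-\mathbb EY$. Here $Z_0$ is the part with $s_1\le1$, and $Y\ge0$ is the weighted integral of the Poisson products over $s_1>1$. By Step 5 and Minkowski's inequality, $Z_0\in L^2$. In particular, the negative part of $Z$ is square integrable.

Take a dominant $\pi$ with $c_p=c^*$. For $y\ge1$, the event $\mathcal N(2y)\ge c^*$ has probability at least a multiple of $y^{-\alpha c^*}$. On this event the Poisson product is at least one whenever all $s_j\in(y,2y)$, so $Y\ge\omega_\pi y^p/p!$. It follows that $\mathbb EY^t=\infty$, and hence $\mathbb E|Z|^t=\infty$, for

$$t=\frac{\alpha c^*}p=\frac{c^*}{c^*-\kappa}<\frac1{1-\kappa}<2.$$

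Assume for a contradiction that $Z$ is stable. We use standard properties of stable laws (Samorodnitsky and Taqqu, 1994, Section 1.2). The index $\beta$ must lie in $(1,t]$, since $Z$ has a finite mean and an infinite $t$-th moment. The law must be totally skewed to the right, since its negative part is square integrable. A centered law of this kind satisfies

$$\log\mathbb Ee^{-zZ}=Cz^\beta\qquad(z>0).\tag{D.6}$$

Consider the event $E_y=\{\mathcal N(y)=0\}$, which has probability $\exp(-y^{-\alpha})$. On $E_y$, the Poisson products vanish for $s_1\ge y$. For $s_1<y$, their conditional means are at most $w(s)$, because conditioning only removes points. Hence $\mathbb E(Z\mid E_y)\le-C'y^{-\alpha\kappa}$ with $C'>0$. By Jensen's inequality,

$$\log\mathbb Ee^{-zZ}\ge\sup_{y>0}\big\{C'zy^{-\alpha\kappa}-y^{-\alpha}\big\}=C''z^{1/(1-\kappa)},\qquad C''>0.$$

Since $\beta\le t<1/(1-\kappa)$, this contradicts (D.6) as $z\to\infty$. ∎

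## E Proofs for Section 3.4

*Proof of Proposition 3.6.* Given the data, $T_N$ is the average of $N$ i.i.d. kernel values $Y_1,\dots,Y_N$ with mean $T$.

(a) Let $1<t<\alpha/\lambda$, so that $t<2$. By Lemma A.3, $\mathbb Ek^t<\infty$. The von Bahr–Esseen inequality states that $\mathbb E|\sum_iV_i|^t\le2\sum_i\mathbb E|V_i|^t$ for independent centered $V_i$ and $1\le t\le2$. Applied conditionally on the data, it gives

$$\mathbb E|T_N-T|^t\lesssim N^{1-t}.$$

Thus $T_N-T=O_P(m^{-\nu(1-1/t)})$. Since $\nu>\nu^*$, we have $\nu(1-1/t)>1/2$ for $t$ close to $\alpha/\lambda$.

(b) Let $W$ attain the maximum defining $\lambda$, and write $c=c(W)$. The inequality $\alpha>\gamma\ge\lambda c/(c-1/2)$ gives $\nu^*<c$. Put $y=\lceil N^{1/(\alpha c)}\rceil$. Then $\bar F(y)^c\asymp1/N$, and $m\bar F(y)\to\infty$ because $\nu<c$.

With probability tending to one, the data satisfy

$$D(y)\ge m\bar F(y)/2,\qquad D(v)\ge mq_0/2,\qquad T\le\theta+1.$$

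Condition on such data. With probability at least a multiple of $1/N$, a uniform $r$-subset has at least $c$ hyperedges of size at least $y$, and all its hyperedges have size at least $v$. By Lemma A.2, its kernel value is then at least

$$2z:=\frac{y^{|W|}}{r!\,v!}\asymp N^{\lambda/\alpha}.$$

Let $T_N'$ be a conditionally independent copy of $T_N$, formed from $Y_1',\dots,Y_N'$. Markov's inequality gives $\mathbb P(Y_1'>z\mid\text{data})\le(\theta+1)/z\to0$. Therefore

$$\mathbb P\big(|Y_1-Y_1'|\ge z\mid\text{data}\big)\gtrsim1/N.$$

The differences $Y_i-Y_i'$ are conditionally independent and symmetric. Lévy's inequality gives

$$\mathbb P\big(N|T_N-T_N'|\ge z\mid\text{data}\big)\ge\tfrac12\,\mathbb P\big(\max_i|Y_i-Y_i'|\ge z\mid\text{data}\big)\gtrsim1.$$

Since $\nu<\nu^*$, we have $\sqrt m\,z/N\asymp m^{1/2-\nu(1-\lambda/\alpha)}\to\infty$. Hence $\sqrt m\,(T_N-T_N')$ is not tight. As $T_N$ and $T_N'$ have the same law, $\sqrt m\,(T_N-t_m)$ cannot be tight for any constants $t_m$. ∎
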